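# Multi-Sender Bayesian Persuasion with Senders of Unknown Expertise

Claude

*Autonomous unpublished manuscript*

## Abstract

Several senders compete to be selected by a receiver, who commits in advance to a map from posteriors to randomized actions. For binary states, Teja, Ghalme and Gujar gave policies that make truthful signaling an equilibrium with the first-best payoff under every full-support prior, provided each sender knows his state exactly. We show that without this proviso each of their policies can earn as little as $(2/m)\,\mathrm{OPT}$, even under the uniform prior. Here $m$ is the number of senders, and $\mathrm{OPT}$ is the payoff of a receiver who sees everything the senders know.

We give one prior-independent policy for arbitrary finite sets of qualities, normalized to be at most 1. It retains their conclusion for perfectly informed senders, and in their binary model it makes revelation strictly dominant. If states are independent, then however well or poorly the senders are informed, truthful signaling is dominant and every equilibrium earns at least $\mathrm{OPT}^2\ge \mathrm{OPT}-1/4$. Among policies that keep truthful signaling an equilibrium in all such instances, this is optimal up to an additive $1/(4m)$. With correlated four-valued states and imperfect information, no truthful policy has a positive guarantee that is uniform in $m$.

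## 1 Introduction

In Bayesian persuasion [1], a sender (*he*) chooses what evidence to give a receiver (*she*) whose decision matters to both. In the competitive version `Comp-BP` of Teja, Ghalme and Gujar [2], each sender speaks about his own quality, and the receiver announces beforehand how she will select among them. Their main theorem treats binary qualities. It shows that suitable *multi-sender general prior admissible* (MGPA) policies support a truthful equilibrium with the first-best payoff under every full-support prior.

That theorem assumes each sender knows his quality. A seller, however, may have only a noisy test of his product, and a buyer rarely knows how good the test is. An inconclusive report may then reflect either concealment or ignorance. The buyer must discourage the first without discarding good sellers because of the second. We therefore ask more of the receiver's policy in three respects.

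1. **Unknown expertise.** One policy must work whatever the senders observe about their qualities.
2. **All equilibria.** The guarantee should not depend on which equilibrium is played.
3. **General qualities.** A quality may take any finite set of values, including negative ones.

**Our Contributions:** Section 4 shows that every MGPA policy can be held to a $2/m$ fraction of the benchmark $\mathrm{OPT}$ (Proposition 2). Section 5 introduces the *lower-tail policy*, which scores each sender by the mean of a random bottom fraction of his posterior.

- With perfectly informed senders and any full-support prior, it supports a truthful first-best equilibrium. For binary states, revelation is strictly dominant, so every equilibrium is first-best (Theorem 1).
- With independent states and arbitrary expertise, truthfulness is dominant and every equilibrium earns at least $\mathrm{OPT}^2$, for any number of senders (Theorems 2 and 3).
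- No policy that keeps truthfulness an equilibrium in all independent instances improves this guarantee by more than $1/(4m)$. More finely, for each full-support posterior of the best sender, our worst-case loss is optimal in that class up to a factor $1-1/m$ (Theorem 4).

Section 6 shows that with imperfect information and four-valued states, independence cannot be dropped (Theorem 5).

## 2 Related Work

Our starting point is Theorems 2–5 of [2]. Luo and Gao (2024), as described in [3, §1.2], also obtain full revelation from many senders by committing to punishments. In both works, senders are able to reveal the relevant state exactly.

The closest work on unknown expertise is by Bergemann, Gan and Li [3], who observe that punitive rules perform poorly when the sender's feasible experiments are unknown. They prove that quota rules are robustly optimal against one partially aligned sender, with a known prior and rules that may depend on the chosen experiment. Guo and Shmaya [4] study a related regret problem in project choice. We ask this kind of robustness question for many senders who care only about winning, and for rules that depend only on the posterior.

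Without receiver commitment, Au and Kawai [5] analyze equilibria of competitive disclosure. Banerjee, Munagala, Shen and Wang [6] prove a constant price of anarchy for independent nonnegative qualities. They also show that it is unbounded when qualities can be negative, as they can here.

Our scores are built from known objects. The tail mean at a uniformly random level is the lower-tail form of the Hardy–Littlewood transform [7]. Its distribution function is the buffered probability of risk analysis [8, 9], whose concavity under mixtures is known; Lemma 2 proves the quantitative form we need. For binary states the scores resemble the priorities of Duffield, Lund and Thorup [10]. That convex payoffs encourage disclosure goes back to [1]. Our contribution is the selection policy, its equilibrium guarantees and the matching bounds.

## 3 Setting and Preliminaries

There are $m\ge2$ senders. Sender $i$ has a state, or quality, $\omega_i$ in a finite set $\Omega_i\subset(-\infty,1]$. The prior $\mu_0$ has full support on $\Omega=\prod_i\Omega_i$.

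Sender $i$ sees an observation $\theta_i\sim e_i(\cdot\mid\omega_i)$ from a finite set. He commits to a strategy $\pi_i$ that generates a signal $s_i\sim\pi_i(\cdot\mid\theta_i)$ in a finite set of his choice. All these draws use independent randomness. The *truthful* strategy $\pi_i^{\rm tr}$ sends $s_i=\theta_i$. A sender is *uninformed* if $\theta_i$ is constant, and *silent* if $s_i$ is constant.

An *instance* is a pair $(\mu_0,e)$. It is *perfect* if $\theta_i=\omega_i$ for all $i$, and *independent* if $\mu_0$ is a product distribution. It is *binary* if every $\Omega_i=\{-1,1\}$. Perfect binary instances form the model of [2], with $H=1$, $L=-1$ and $u^+=1$. That paper allows only two signals per sender, which does not affect Theorem 1 below.

**Observation 1.** *Let $s$ have positive probability.*

*(a) The support of the posterior $\mu(\cdot\mid s)$ is a product set.*

*(b) In an independent instance, $\mu(\cdot\mid s)$ is the product of the laws of $\omega_j$ given $s_j$.*

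*(c) Given $s$, both $\mu(\cdot\mid\theta_i,s_{-i})$ and $\mu(\cdot\mid\theta)$ have expectation $\mu(\cdot\mid s)$.*

*Proof.* The posterior is proportional to $\mu_0(\omega)\prod_j\Pr(s_j\mid\omega_j)$, which gives (a) and (b). Once $\theta_j$ is known, $s_j$ carries no further information, so (c) is the tower property. ∎

### 3.1 `Comp-BP` Mechanism

The receiver may select one sender or take a safe action. She first commits to a *policy* $f$, which selects sender $i$ with probability $f_i(\mu)$ at posterior $\mu$, where $\sum_i f_i(\mu)\le1$. The same $f$ is used in every instance on $\Omega$.

The senders then choose strategies simultaneously, signals are drawn, and $f$ is applied. To compute the posterior, the receiver needs only the prior and the composite channels from $\omega_i$ to $s_i$. She need not know whether their noise comes from $e_i$ or from $\pi_i$.

### 3.2 Utility Structure and Induced Equilibria

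A sender's payoff is his probability of being selected. The receiver gets $\omega_i$ from selecting $i$ and $0$ from the safe action. Let $\mu^i$ be the $i$th marginal of $\mu$ and $z_i(\mu)$ its mean, and set
$$V(\mu)=\max\{0,z_1(\mu),\dots,z_m(\mu)\},\qquad W_f(\mu)=\sum_i f_i(\mu)z_i(\mu).$$
The receiver's payoff and her benchmark are
$$u(\pi;f)=\mathbb E\,W_f(\mu(\cdot\mid s)),\qquad \mathrm{OPT}=\mathbb E\,V(\mu(\cdot\mid\theta))\in[0,1].$$

An *equilibrium* is a Nash equilibrium of the senders' game. A strategy is *dominant* if it is a best response to all strategies of the others. We say $f$ *induces a fully informative equilibrium* (FIE) in an instance if $\pi^{\rm tr}$ is an equilibrium there.

*Question 1: Can one policy elicit everything the senders know, whatever their expertise, with a payoff guarantee that does not vanish as $m$ grows?*

*Question 2: What is the best such guarantee?*

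## 4 Imperfect Information under MGPA Policies

We first check that the benchmark bounds every policy.

**Proposition 1.** *In every instance, $u(\pi;f)\le\mathbb E\,V(\mu(\cdot\mid s))\le\mathrm{OPT}$ for all $f$ and $\pi$.*

*Proof.* We have $W_f\le V$. Since $V$ is convex, Observation 1(c) and Jensen's inequality give the second bound. ∎

An MGPA policy [2] is a policy for binary states that satisfies two boundary conditions and the cap
$$f_i(\mu)\le\sum_{\omega:\,\omega_i=1}\mu(\omega)f_i(\delta_\omega)\qquad\text{for all } i,\mu, \tag{1}$$
where $\delta_\omega$ is the point mass at $\omega$. Even in perfect instances, such a policy may have bad equilibria.

**Example 1.** The receiver-optimal policy exhibited in [2] is $f_i(\mu)=\sum_{\omega:\omega_i=1}\mu(\omega)/|\{j:\omega_j=1\}|$. It is linear in $\mu$, so the senders' payoffs do not depend on their strategies, and every profile is an equilibrium. In the perfect instance with uniform prior, silence gives the receiver $0$, while $\mathrm{OPT}=1-2^{-m}$.

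Imperfect information harms the entire class.

**Proposition 2.** *For every MGPA policy $f$ there is a sender $i$ with the following property. If the prior is uniform and all other senders are uninformed, then $u(\pi;f)\le(2/m)\,\mathrm{OPT}$ for every $e_i$ and every $\pi$.*

*Proof.* Let $\rho$ be uniform on $\Omega$. Since $\sum_i\sum_\omega\rho(\omega)f_i(\delta_\omega)\le1$, some $i$ has $\sum_\omega\rho(\omega)f_i(\delta_\omega)\le1/m$. Every posterior $\mu$ in the stated instance is a product with uniform marginals for $j\ne i$. Hence $\mu\le2\rho$, and (1) gives $f_i(\mu)\le2/m$. The other means are zero, so $W_f(\mu)\le(2/m)V(\mu)$. Now apply Proposition 1. ∎

For example, if sender $i$ knows his state, then $\mathrm{OPT}=1/2$ and the receiver gets at most $1/m$. Rejecting every sender whose state is uncertain would repair this case and Example 1. But that rule earns nothing once every observation leaves some doubt.

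## 5 Inducing FIE under the Lower-Tail Policy

We judge each sender with a random degree of pessimism. A score never exceeds the sender's posterior mean, so even a large crowd of weak senders cannot produce a high score by luck. Also, the probability of exceeding any threshold is convex in the posterior, which rewards disclosure.

For a finitely supported distribution $\nu$ with quantile function $Q_\nu$, define
$$L_\nu(q)=\frac1q\int_0^qQ_\nu(r)\,dr,\qquad 0<q\le1.$$
Write $X_\nu=L_\nu(U)$, where $U$ is uniform on $(0,1]$.

**Definition 1 (Lower-tail policy $f^\star$).** At posterior $\mu$, draw independent uniform $U_1,\dots,U_m$ and give sender $i$ the score $X_i=L_{\mu^i}(U_i)$. If all scores are negative, take the safe action. Otherwise select a sender with the highest score, breaking ties by an independent uniformly random order.

**Example 2.** For binary states, $X_i=\max\{-1,\;1-(1-z_i)/U_i\}$. In particular, $\Pr(X_i\ge0)=z_i^+$, where $x^+=\max\{x,0\}$.

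Below, $|\lambda|$ denotes the total mass of a measure $\lambda$.

**Lemma 1.** *Let $\nu$ be finitely supported in $(-\infty,1]$, with mean $z$.*

*(a) The support of $X_\nu$ is $[\min\operatorname{supp}\nu,\;z]$.*

*(b) For every $t$,*
$$\Pr(X_\nu\le t)=\max\Big\{|\lambda| : 0\le\lambda\le\nu,\ \sum_w\lambda(w)(w-t)\le0\Big\}. \tag{2}$$

*(c) For $t<1$, $\Pr(X_\nu>t)\ge(z-t)^+/(1-t)$.*

*Proof.* The function $L_\nu$ is continuous and nondecreasing. It equals $\min\operatorname{supp}\nu$ near $0$ and equals $z$ at $1$. This gives (a).

Among measures $0\le\lambda\le\nu$ of mass $q$, the least value of $\sum_w\lambda(w)w$ is $qL_\nu(q)$, obtained by taking the lowest values first. So a mass $q>0$ is feasible in (2) exactly when $L_\nu(q)\le t$. This gives (b).

For a maximizer $\lambda$ in (2),
$$z-t\le\sum_w(\nu-\lambda)(w)(w-t)\le(1-|\lambda|)(1-t),$$
which gives (c). ∎

Let $M_i=\max\{0,\max_{j\ne i}X_j\}\in[0,1]$ be the threshold faced by sender $i$. When the other marginals are held fixed, we write $f_i^\star(\nu)$ for his selection probability at own marginal $\nu$.

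**Lemma 2 (Gain from disclosure).** *Fix the marginals of the senders other than $i$. Let $\nu'$ be a random distribution on $\Omega_i$ taking finitely many values, with $\mathbb E\nu'=\nu$. Let $z'$ be the mean of $\nu'$, and put*
$$J(t)=\min\{\mathbb E(z'-t)^+,\ \mathbb E(t-z')^+\}.$$
*Then $\mathbb E f_i^\star(\nu')-f_i^\star(\nu)\ge\mathbb E J(M_i)\ge0$.*

*Proof.* Fix $t<1$. For each value of $\nu'$, choose a maximizer $\lambda'$ in (2), and put $\lambda=\mathbb E\lambda'\le\nu$. Whenever $z'\le t$ we have $\lambda'=\nu'$. Therefore
$$\sum_w\lambda(w)(w-t)\le-\mathbb E(t-z')^+\le-J(t).$$
By Lemma 1(c), the remainder $\nu-\lambda$ has mass at least $\mathbb E(z'-t)^+/(1-t)\ge J(t)/(1-t)$.

Add to $\lambda$ a part of this remainder of mass $J(t)/(1-t)$. Since $w\le1$, the displayed sum rises by at most $J(t)$, so the enlarged measure is feasible in (2) for $\nu$. Taking complements,
$$\mathbb E\Pr(X_{\nu'}>t\mid\nu')-\Pr(X_\nu>t)\ge\frac{J(t)}{1-t}. \tag{3}$$
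Hence the left side is at least $J(t)$ for every $t\in[0,1]$, since at $t=1$ both are zero. Because $J$ is continuous, taking limits from the left in (3) gives the same bound with "$\ge t$" in place of "$>t$".

Finally, condition on the other scores and the tie-breaking order. Then $i$ is selected either exactly when $X_i>M_i$ or exactly when $X_i\ge M_i$. Apply the corresponding bound at $t=M_i$ and average. ∎

We first strengthen the conclusion of [2] under its own informational assumption.

**Theorem 1 (Perfect information, any prior).** *In every perfect instance, $f^\star$ induces an FIE and $u(\pi^{\rm tr};f^\star)=\mathrm{OPT}$. If the instance is also binary, then against any strategies of the others, truthful signaling is strictly better than every strategy that does not fully reveal the sender's state. In that case every equilibrium is fully revealing and earns $\mathrm{OPT}$.*

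*Proof.* At $\delta_\omega$ the scores are $X_i=\omega_i$, so truthful signaling earns $\mathrm{OPT}$. Suppose the others are truthful and $i$ uses any strategy. Given $(s_i,\omega_{-i})$, switching to truthfulness replaces his marginal $\nu$ by $\delta_{\omega_i}$, whose conditional expectation is $\nu$. The other marginals do not change. By Lemma 2 the switch cannot hurt him, so $\pi^{\rm tr}$ is an equilibrium.

Now let states be binary, fix any profile, and consider a posterior $\mu$ that it reaches. If $\mu^i$ is a point mass, revealing $\omega_i$ changes nothing. Otherwise let $x=\mu^i(1)=(1+z_i)/2\in(0,1)$, and let $k$ be the number of other senders known to have state $1$. By Observation 1(a), revealing $\omega_i$ does not change $k$.

A sender has score $1$ exactly when he is known to have state $1$. So revealing gives $i$ the conditional payoff $x/(k+1)$. Without revealing, he gets $0$ if $k\ge1$, and at most $\Pr(X_i\ge0)=z_i^+<x$ if $k=0$. Revealing is strictly better in both cases. A strategy that is not fully revealing reaches such a posterior with positive probability. ∎

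We next bound the cost of following $f^\star$ at an arbitrary posterior. For $\nu$ with mean $z>0$, define
$$\Gamma(\nu)=\sup_{0\le t<z}\,(z-t)\Pr(X_\nu\le t).$$

**Theorem 2 (Loss at every posterior).** *Let $\mu\in\Delta(\Omega)$. If $V(\mu)=0$, then $W_{f^\star}(\mu)=0$. Otherwise let $\ell$ be a sender with the highest mean $z=V(\mu)$. Then*
$$V(\mu)-W_{f^\star}(\mu)\le\Gamma(\mu^\ell)\le\min\Big\{z(1-z),\ \tfrac12\,\mathbb E_\mu|\omega_\ell-z|\Big\}.$$
*In particular, $W_{f^\star}\ge V^2$ everywhere.*

*Proof.* A selected sender $j$ has $z_j\ge X_j\ge0$, which settles the case $V(\mu)=0$.

Otherwise condition on the scores of the senders other than $\ell$, and write $t=M_\ell\in[0,z]$. If $\ell$ is selected, there is no loss. If he is not, then $X_\ell\le t$. In that event the receiver either selects a sender $j$ with $z_j\ge X_j=t$, or takes the safe action with $t=0$. The conditional expected loss is thus at most $(z-t)\Pr(X_\ell\le t)\le\Gamma(\mu^\ell)$.

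For $0\le t<z$, Lemma 1(c) gives
$$(z-t)\Pr(X_\ell\le t)\le\frac{z-t}{1-t}\,(1-z)\le z(1-z).$$
Also, a maximizer $\lambda$ in (2) satisfies $t|\lambda|\ge\sum_w\lambda(w)w$, so
$$(z-t)|\lambda|\le\sum_w\lambda(w)(z-w)\le\mathbb E_\mu(z-\omega_\ell)^+=\tfrac12\,\mathbb E_\mu|\omega_\ell-z|.\qquad∎$$

We can now answer Question 1 for independent states. The main step is to show that in equilibrium, senders withhold only information that would be worthless to a receiver who acts optimally.

**Theorem 3 (Arbitrary expertise, independent states).** *In every independent instance, truthful signaling is dominant under $f^\star$, and every equilibrium $\pi$ satisfies*
$$u(\pi;f^\star)\ge\mathrm{OPT}^2\ge\mathrm{OPT}-\tfrac14.$$
*At the truthful equilibrium, the loss $\mathrm{OPT}-u(\pi^{\rm tr};f^\star)$ is also at most $\frac12\mathbb E|\omega_\ell-z_\ell|$, where $\ell$ is a sender with the highest posterior mean given $\theta$.*

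*Proof.* Fix any profile $\pi$ and condition on a signal profile $s$ of positive probability. Let $\nu_i$ and $\nu_i'$ be the laws of $\omega_i$ given $s_i$ and given $\theta_i$, with means $z_i$ and $z_i'$. By Observation 1, if $i$ switches to truthfulness, his marginal becomes $\nu_i'$, with $\mathbb E[\nu_i'\mid s]=\nu_i$, and the other marginals do not change. By Lemma 2, his conditional gain is at least $\mathbb EJ_i(M_i)\ge0$, where $J_i$ is computed from the law of $z_i'$ given $s$. This proves dominance.

Suppose now that $\pi$ is an equilibrium. Then $\mathbb EJ_i(M_i)=0$ for every $i$ and every such $s$. By Lemma 1(a) and independence of the scores, $M_i$ has support $[b_i,t_i]$, where
$$b_i=\max\{0,\max_{j\ne i}\min\operatorname{supp}\nu_j\},\qquad t_i=\max\{0,\max_{j\ne i}z_j\}.$$
The function $J_i$ is positive strictly between the least and greatest possible values of $z_i'$. That open interval must therefore miss $[b_i,t_i]$. So, given $s$, each sender satisfies one of the following:

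1. $z_i'$ is constant.
2. $z_i'\le b_i$ almost surely.
3. $z_i'$ is not constant, and $z_i'\ge t_i$ almost surely.

Let $b=\max\{0,\max_j\min\operatorname{supp}\nu_j\}$, so that $b\ge b_i$ for all $i$. Both $z_j$ and $z_j'$ are at least $\min\operatorname{supp}\nu_j$. Hence
$$V(\mu(\cdot\mid s))=\max\{b,z_1,\dots,z_m\},\qquad V(\mu(\cdot\mid\theta))=\max\{b,z_1',\dots,z_m'\}.$$
In cases 1 and 2 we have $\max\{b,z_i'\}=\max\{b,z_i\}$. If no sender is in case 3, the two maxima therefore coincide.

A sender $i$ in case 3 has $z_i>t_i$, so there is at most one such sender. For him, $z_i'\ge\max\{t_i,\min\operatorname{supp}\nu_i\}\ge b$. The second maximum is then $z_i'$, and its conditional expectation $z_i$ is the first maximum.

In either event $\mathbb E[V(\mu(\cdot\mid\theta))\mid s]=V(\mu(\cdot\mid s))$, and so $\mathbb E\,V(\mu(\cdot\mid s))=\mathrm{OPT}$. Theorem 2 and Jensen's inequality give
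$$u(\pi;f^\star)\ge\mathbb E\big[V(\mu(\cdot\mid s))^2\big]\ge\mathrm{OPT}^2.$$
The final claim follows by averaging the last bound of Theorem 2 over $\theta$. ∎

The next theorem answers Question 2 up to a term of order $1/m$. It requires a competing policy only to make truthfulness an equilibrium, not to make it dominant.

**Theorem 4 (Optimality).** *Let all senders have the same state set, and let $f$ induce an FIE in every independent instance.*

*(a) Let $\nu$ have full support and mean $z>0$, and let $0<\gamma<\Gamma(\nu)$. There is an independent instance in which the best sender's posterior is always $\nu$, $\mathrm{OPT}=z$, and every profile loses at least $(1-1/m)\gamma$.*

*(b) For binary states and every $z\in(0,1)$, there is an independent instance with $\mathrm{OPT}=z$ in which every profile satisfies*
$$u(\pi;f)\le\mathrm{OPT}^2+\frac{z(1-z)}m.$$

*Proof.* (a) Choose $t\in[0,z)$ such that $q=\Pr(X_\nu\le t)$ satisfies $q(z-t)>\gamma$. Let $\lambda$ be a maximizer in (2). Since $z>t$, we have $\lambda\ne\nu$ and $q<1$. The constraint in (2) binds, because otherwise more mass could be added. So $\lambda/q$ has mean $t$.

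For small $\eta>0$, the distribution $\kappa=(1-\eta)\lambda/q+\eta\nu$ has full support, and its mean $\tau\in[0,z)$ satisfies $q(z-\tau)\ge\gamma$. As $q\kappa\le\nu$, we can write $\nu=q\kappa+(1-q)\kappa'$ for a distribution $\kappa'$.

Choose $i$ with $f_i(\kappa^{\otimes m})\le1/m$. Let $\mu_0$ be the product prior with marginal $\nu$ for $i$ and $\kappa$ for everyone else. We consider two instances with this prior.

In the first, $i$ observes whether his state was drawn from $\kappa$ or from $\kappa'$, and the others are uninformed. Truthfulness gives him at most $q/m+1-q$, while silence gives him $f_i(\mu_0)$. Since $f$ induces an FIE,
$$1-f_i(\mu_0)\ge(1-1/m)\,q.$$

In the second, everyone is uninformed. The posterior is always $\mu_0$, and $\mathrm{OPT}=z$. Every action other than selecting $i$ is worth at most $\tau$. The loss is therefore at least $(1-1/m)q(z-\tau)\ge(1-1/m)\gamma$.

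(b) Use the same construction with $t=0$. Then $q=1-z$ and $\lambda/q$ is uniform on $\{-1,1\}$, so we may take $\eta=0$ and $\tau=0$. The loss is at least $(1-1/m)z(1-z)$. ∎

Thus, for binary states, the least worst-case loss of a policy that induces an FIE in all independent instances lies between $\frac14-\frac1{4m}$ and $\frac14$.

## 6 `Comp-BP` Beyond Independent Priors

Theorem 1 allows correlation, and Theorem 3 allows imperfect information. With both present and general states, the best truthful guarantee has order $1/m$. The upper bound uses the familiar parity example of complementary signals. It involves a single prior, so it also applies to policies designed for that prior.

**Theorem 5.** *(a) Let every $\Omega_i=\{-1,-\frac12,\frac12,1\}$. There are instances $I_0,I_1,\dots,I_m$ with a common full-support prior and the following property. If $f$ induces an FIE in $I_0$, then some $I_i$ has $\mathrm{OPT}=1/3$ and $u(\pi^{\rm tr};f)\le(2/m)\,\mathrm{OPT}$.*

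*(b) In every instance, the policy $f_i(\mu)=z_i(\mu)^+/m$ makes truthful signaling dominant and satisfies $u(\pi^{\rm tr};f)\ge\mathrm{OPT}^2/m$.*

*Proof.* (a) Let $\beta_1,\dots,\beta_m,\xi_1,\dots,\xi_m$ be independent signs, with $\mathbb E\beta_j=0$ and $\mathbb E\xi_j=8/9$. Put
$$\omega_j=\frac{3+\beta_j}{4}\;\xi_j\prod_{k\ne j}\beta_k .$$
The map $(\beta,\xi)\mapsto\omega$ is a bijection onto $\Omega$, so the prior has full support. Moreover, $|\omega_j|$ determines $\beta_j$, so $\beta_j$ is a valid observation for sender $j$. In $I_0$, each sender $j$ observes $\beta_j$. Instance $I_i$ is the same, except that sender $i$ is uninformed.

Under truthful signaling in $I_0$, some sender $i$ is selected with probability at most $1/m$. Since this profile is an equilibrium, the same bound holds if he deviates to silence. That deviation produces exactly the distribution of posteriors of truthful signaling in $I_i$.

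Given $\beta_{-i}$, every other sender has mean $0$, because his state contains the unobserved factor $\beta_i$. Sender $i$ has mean $\frac23\prod_{k\ne i}\beta_k$. Hence in $I_i$ we have $\mathrm{OPT}=1/3$ and $u(\pi^{\rm tr};f)\le\frac23\cdot\frac1m$.

(b) Each $f_i$ is convex in $\mu$, so Observation 1(c) gives dominance. Also $W_f=\frac1m\sum_i(z_i^+)^2\ge V^2/m$, and Jensen's inequality gives the payoff bound. ∎

## 7 Discussion

With independent states, a receiver can elicit all of the senders' information without knowing how much they have, and her loss is at most $1/4$ however many senders compete. At the truthful equilibrium, the loss vanishes as the best sender's information becomes exact. The same policy keeps the first-best guarantee of [2] for perfectly informed senders under correlated priors.

Several questions remain. Our optimality result concerns prior-independent, posterior-based policies that induce an FIE, and it leaves a gap of $1/(4m)$ for fixed $m$. Policies that tolerate concealment, or that condition on the chosen experiments as in [3], fall outside it. Finally, Theorem 5(a) uses four states per sender. We do not know whether a truthful guarantee uniform in $m$ is possible for correlated binary states with imperfect information.
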